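# Stability of minimal values for equi-coercive vector problems ordered by a normal cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider equi-coercive sequences of weakly lower semicontinuous vector problems in normed spaces which converge in the Mosco-type sense of Oppezzi and Rossi. The ordering cone is nontrivial, closed, convex and pointed, and may have empty interior. We prove that the minimal values of the limit are strong limits of minimal values, for all such sequences, if and only if the domain space is reflexive and the cone is normal. If in addition the value space is separable or the cone has a bounded base, the minimal values whose trade-offs obey a sufficiently slowly diverging bound converge, in the sense of Kuratowski, to the closure of the limit minimal set. Neither result requires convexity.

**Keywords** Vector optimization · Mosco convergence · Normal cones · Proper efficiency

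**Mathematics Subject Classification** 49J45 · 49K40 · 90C29

## 1 Introduction

In [14] Oppezzi and Rossi defined $M_C$-convergence, a version of Mosco convergence for functions $f_n:E_n\to Y$ with varying domains $E_n\subset X$ and values in a space ordered by a cone $C$. Their main result, Theorem 3.19, is the inclusion
$$\min f(E)\subset s\text{-}\liminf\,\min f_n(E_n) \tag{1}$$
for convex problems, which extends the finite dimensional theory of [12]. They require that $C$ have interior points and a sequentially weakly compact base, that the images have the domination property, that $(E_n)$ be recessively compact, and that the limit satisfy a recession condition. The assumptions on $C$ exclude the positive cones of $\ell^s$, $L^s[0,1]$ and $C[0,1]$.

Their proof applies a theorem of Miglierina and Molho [13] to the sets $f_n(E_n)+C$, and in that theorem the assumption on the base cannot be omitted ([13], Example 3.4). Other sufficient conditions, based on the convergence of sets or epigraphs, are given in [2, 10], in [9] for star-shaped sets and in [15] for improvement sets. Order continuity of minimal value maps is studied in [16], and stability of Henig proper points under generalized quasiconvexity in [11]. The recent paper [8] treats weakly minimal sets for solid cones, by means of a distance which identifies $A$ with $A+C$.

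Here we determine exactly when (1) holds. By Theorem 3.7 it is true for all equi-coercive, weakly lower semicontinuous, $M_C$-convergent sequences if and only if $X$ is reflexive and $C$ is normal. Interior points, base, domination and convexity all disappear from the hypotheses. For convex problems the recession assumptions of [14] imply equi-coercivity, and Theorem 3.13 shows that recessive compactness is optimal as a condition on the domains alone.

The reverse inclusion is a different matter, since limits of minimal values need not be minimal. In Theorem 3.8 we keep only the minimal values with trade-offs bounded by $1/\delta_n$. If $\delta_n\to0$ slowly enough, these sets converge *exactly* to $cl\,\min f(E)$. The only further assumption is that $Y$ is separable or $C$ has a bounded base. For convex problems the selected values are the optima of an explicit family of weighted sums. No strict convexity is used. We also show by examples that Theorems 3.21–3.23 of [14] do not hold as stated, and we prove a corrected form of the last one.

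Several of our tools are known. The link between strict minimality and lower convergence, which underlies Lemma 3.4, comes from Bednarczuk [3] and from [13]. Our scalarization is an augmented achievement function in the sense of Wierzbicki [17]. It is used as dilating cones are used in density theorems [4, 5]; see also [7] for limits of approximate proper solutions of a fixed problem. The diagonal choice of a slow parameter is standard in variational convergence [1].

Two restrictions remain. The admissible speed of $\delta_n$ depends on the sequence of problems, and Remark 3.9 shows that this is unavoidable. Moreover $M_C$-convergence, here as in [14], contains a lower estimate which is uniform over the normalized positive functionals. Proposition 3.10 identifies the cones for which (1) survives without this uniformity.

## 2 Preliminaries and definitions

Throughout, $X\ne\{0\}$ and $Y$ are real normed spaces and $C\neq\{0\}$ is a closed convex pointed cone in $Y$. We write $y\le y'$ iff $y'-y\in C$. The dual cone is $C^+$, and $K=\{\xi\in C^+:\|\xi\|\le1\}$. Weak convergence is denoted by $\rightharpoonup$, and sequences of indices $(n_k)$ are strictly increasing.

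**Definition 2.1** For $A\subset Y$ we put $\min A=\{y\in A:A\cap(y-C)=\{y\}\}$. The set $A$ has the *domination property* if $A\subset\min A+C$. The cone $C$ is *normal* if there is $N$ such that $0\le u\le v$ implies $\|u\|\le N\|v\|$. It has a *bounded base* if it is generated by a bounded convex set whose closure does not contain $0$.

If $C$ has a bounded base, separation gives a *uniformly positive* $\varphi\in Y^*$, that is, $\varphi(c)\ge\gamma\|c\|$ on $C$ for some $\gamma>0$. Such a cone is therefore normal. A sequentially weakly compact base is bounded.

We shall constantly use the functions
$$p(y)=\operatorname{dist}(y,-C),\qquad \|y\|_C=\max\{p(y),p(-y)\}.$$

**Lemma 2.2**

(a) *The function $p$ is sublinear and nondecreasing, $p\le\|\cdot\|$, and $p(y)=0$ iff $y\le0$. The linear forms majorized by $p$ are the elements of $K$, and $p(y)=\max_{\xi\in K}\xi(y)$.*

(b) *$\|\cdot\|_C$ is a norm. If $C$ is normal, it is equivalent to $\|\cdot\|$.*

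*Proof* The first properties hold because $C$ is a closed convex cone. A linear form $\xi\le p$ has norm at most $1$ and is nonpositive on $-C$. Conversely, if $\xi\in K$, then $\xi(y)\le\|y+c\|$ for all $c\in C$. The Hahn–Banach theorem completes (a).

Since $C$ is pointed, $\|\cdot\|_C$ is a norm, and $\|\cdot\|_C\le\|\cdot\|$. If $\|y\|_C<t$, there are $a,b$ of norm less than $t$ with $y\le a$ and $-y\le b$. Then $0\le y+b\le a+b$, and normality gives $\|y\|\le(2N+1)t$. □

**Definition 2.3** A *problem* is a pair $(E,f)$ with $\emptyset\ne E\subset X$ and $f:E\to Y$. We put $\mathrm{Eff}(E,f)=\{x\in E:f(x)\in\min f(E)\}$. The problem is

- *closed* if $E$ is weakly closed and $\xi\circ f$ is weakly lower semicontinuous for every $\xi\in C^+$;
- *convex* if $E$ is convex and $tf(x)+(1-t)f(x')-f(tx+(1-t)x')\in C$ for all distinct $x,x'\in E$ and $0<t<1$;
- *strictly convex* if the same holds with $int\,C$ in place of $C$.

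In [14] the sets are closed and convex, and the functions are $C$-convex on $X$ and locally bounded above in the order. These problems are closed, because each $\xi\circ f$ is convex and locally bounded above, hence continuous.

**Definition 2.4** For subsets $A_n$ of a normed space, $s\text{-}\liminf A_n$ is the set of strong limits of sequences with $a_n\in A_n$ for all large $n$. The sets $s\text{-}\limsup A_n$ and $w\text{-}\limsup A_n$ consist of the strong, respectively weak, limits of sequences $a_k\in A_{n_k}$. We write $A=K\text{-}\lim A_n$ if $A=s\text{-}\liminf A_n=s\text{-}\limsup A_n$, and $A=M\text{-}\lim A_n$ if $A=s\text{-}\liminf A_n=w\text{-}\limsup A_n$.

**Definition 2.5** The problems $(E_n,f_n)$ *$M_C$-converge* to $(E,f)$ if

- **(M1)** every $x\in E$ has a *recovery sequence*: $x_n\in E_n$, $x_n\to x$, $f_n(x_n)\to f(x)$;
- **(M2)** whenever $x_k\in E_{n_k}$ and $x_k\rightharpoonup x$, we have $x\in E$ and $p(f(x)-f_{n_k}(x_k))\to0$.

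**Remark 2.6** If $int\,C\ne\emptyset$, this is Definition 2.9 of [14]. Indeed, $\operatorname{dist}(v_k,C)\to0$ iff for every $\varepsilon\in int\,C$ we have $v_k+\varepsilon\in C$ eventually. The use of subsequences changes nothing, since the missing indices can be filled with a recovery sequence.

We now introduce the values which will converge from both sides.

**Definition 2.7** For $\varphi\in C^+$ let
$$K_\varphi=\{\xi\in K:M\varphi-\xi\in C^+\text{ for some }M>0\}.$$
We call $\varphi$ *norming* if $p(y)=\sup_{\xi\in K_\varphi}\xi(y)$ for all $y\in Y$. Given a norming $\varphi$, $\delta>0$ and $A\subset Y$, we put $q_\delta=p+\delta\varphi$ and
$$\min\nolimits_\delta A=\{y\in A:\ q_\delta(y'-y)\ge0\ \text{ for all }y'\in A\text{ with }p(y'-y)\le1\}.$$

Thus the gain $\varphi(y-y')$ is at most $1/\delta$ times the loss $p(y'-y)$, whenever this loss is at most $1$. In $L^s[0,1]$, $1\le s<\infty$, and in $C[0,1]$, the Lebesgue integral is norming, because $K_\varphi$ contains all elements of $K$ with a bounded density.

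**Proposition 2.8**

(a) *Every uniformly positive functional is norming. If $Y$ is separable, a norming functional exists.*

(b) *If $\varphi$ is norming, then $\varphi>0$ on $C\setminus\{0\}$, and $\min_{\delta'}A\subset\min_\delta A\subset\min A$ for $0<\delta\le\delta'$.*

(c) *If $\varphi$ is norming and $A+C$ is convex, then*
$$\min\nolimits_\delta A=\bigcup_{\xi\in K}\operatorname*{argmin}_{A}\,(\xi+\delta\varphi).$$

*Proof* (a) If $\varphi$ is uniformly positive, then $K_\varphi=K$. If $(w_j)$ is dense in $Y$, take $\xi_j\in K$ with $\xi_j(w_j)=p(w_j)$ and put $\varphi=\sum_j2^{-j}\xi_j$. Then $\xi_j\in K_\varphi$, so the Lipschitz functions $p$ and $\sup_{K_\varphi}\xi$ agree on a dense set.

(b) If $c\in C$ and $\varphi(c)=0$, all elements of $K_\varphi$ vanish at $c$. Hence $p(c)=0$ and $c=0$. Consequently $q_\delta<0$ on $-C\setminus\{0\}$, which gives the second inclusion. The first follows from $q_\delta\ge(\delta/\delta')q_{\delta'}$.

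(c) The inclusion $\supset$ follows from $\xi+\delta\varphi\le q_\delta$. Let $y\in\min_\delta A$ and $v\in D:=A+C-y$. Choose $t\in\,]0,1]$ with $p(tv)\le1$. By convexity there is $y'\in A$ with $y'-y\le tv$. Then $p(y'-y)\le 1$ and $0\le q_\delta(y'-y)\le tq_\delta(v)$. So the sublinear function $q_\delta$ is nonnegative on the convex set $D$. The sandwich form of the Hahn–Banach theorem gives a linear $\lambda\le q_\delta$ which is nonnegative on $D$. Hence $y$ minimizes $\lambda$ on $A$, and $\lambda-\delta\varphi\in K$ by Lemma 2.2. □

## 3 Convergence of minimal values in the general and in the convex case

We start with the results which do not involve convexity.

**Definition 3.1** The sequence $(E_n,f_n)$ is *equi-coercive* if for every $r>0$ there is $\bar n$ such that $\bigcup_{n\ge\bar n}\{x\in E_n:p(f_n(x))\le r\}$ is bounded.

We shall refer to the following assumption.

**(A)** *$X$ is reflexive, and $(E_n,f_n)$ is an equi-coercive sequence of closed problems which $M_C$-converges to a problem $(E,f)$.*

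**Lemma 3.2** *Assume (A) and let $r>0$.*

(a) *If $x_k\in E_{n_k}$ and $p(f_{n_k}(x_k))\le r$, then along a subsequence $x_k\rightharpoonup z\in E$ and $p(f(z)-f_{n_k}(x_k))\to0$.*

(b) *If $x_k\in E$ and $p(f(x_k))\le r$, then along a subsequence $x_k\rightharpoonup z\in E$ and $p(f(z)-f(x_k))\to0$.*

(c) *The set $f(E)$ has the domination property. For large $n$, every $y\in f_n(E_n)$ with $p(y)\le r$ belongs to $\min f_n(E_n)+C$.*

*Proof* (a) The sequence $(x_k)$ is bounded, so reflexivity and (M2) apply.

(b) By (M1) there are indices $n_k$ and points $x_k'\in E_{n_k}$ with $\|x_k'-x_k\|+\|f_{n_k}(x_k')-f(x_k)\|\le1/k$. Apply (a) to $(x_k')$, with $r+1$ in place of $r$.

(c) By (b) the sets $\{x\in E:f(x)\le y\}$ are weakly sequentially compact, hence weakly compact by the Eberlein–Šmulian theorem. For large $n$, all the sets $\{x\in E_n:f_n(x)\le y\}$ with $p(y)\le r$ are bounded and weakly closed, hence weakly compact. In both cases the sublevel sets corresponding to a chain of values below $y$ have a common point, whose value is a lower bound of the chain. Zorn's lemma gives the conclusion. □

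Part (b) is a form of the cone sequential compactness of [6]. It yields convergence of the upper images in the sense of Attouch and Wets. For a convex limit this implies the Mosco convergence stated in [14], Theorem 3.17.

**Theorem 3.3** *Assume (A) and put $A_n=f_n(E_n)+C$, $A=f(E)+C$. Then $A$ is closed and, for every $r>0$ (with $\sup\emptyset=0$),*
$$\sup_{y\in A_n,\ \|y\|\le r}\operatorname{dist}(y,A)\to0,\qquad \sup_{y\in A,\ \|y\|\le r}\operatorname{dist}(y,A_n)\to0 .$$

*Proof* Let $(y_k)$ be bounded, with $y_k\in A_{n_k}$ for all $k$, or with $y_k\in A$ for all $k$. Lemma 3.2 and the monotonicity of $p$ give $z\in E$ and a subsequence along which
$$\operatorname{dist}(y_k,f(z)+C)=p(f(z)-y_k)\to0.$$
In the first case this proves the first limit. In the second case it shows that $A$ is closed. Moreover, for a recovery sequence $(z_n)$ of $z$ and any indices $n_k$,
$$\operatorname{dist}(y_k,A_{n_k})\le\|f_{n_k}(z_{n_k})-f(z)\|+p(f(z)-y_k)\to0$$
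along the subsequence. This proves the second limit. □

**Lemma 3.4** *Assume (A). Let $y\in\min f(E)$ and let $z_n\in E_n$ satisfy $p(f_n(z_n)-y)\to0$. Then $\|f_n(z_n)-y\|_C\to0$. Moreover every subsequence of $(z_n)$ has a further subsequence converging weakly to some $z\in E$ with $f(z)=y$.*

*Proof* By Lemma 3.2(a), every subsequence has a further one along which $z_n\rightharpoonup z\in E$ and $p(f(z)-f_n(z_n))\to0$. Along it,
$$p(f(z)-y)\le p(f(z)-f_n(z_n))+p(f_n(z_n)-y)\to0.$$
So $f(z)\le y$, and $f(z)=y$ by minimality. Since the first subsequence was arbitrary, $p(y-f_n(z_n))\to0$ along the whole sequence. □

**Lemma 3.5** *Assume (A), let $\varphi$ be norming and let $0<\delta_n\to0$. For every $y\in\min f(E)$ there are $y_n\in\min_{\delta_n}f_n(E_n)$, for $n$ large, such that $\|y_n-y\|_C\to0$.*

*Proof* Let $y=f(x)$, let $(x_n)$ be a recovery sequence of $x$, and put
$$D_n=\{z\in E_n:p(f_n(z)-y)\le2\}.$$
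By Lemma 2.2(a), $p(f_n(\cdot)-y)$ is weakly lower semicontinuous, and so is $q_{\delta_n}(f_n(\cdot)-y)$. For large $n$ the set $D_n$ is weakly compact and contains $x_n$. Let $z_n$ minimize $q_{\delta_n}(f_n(\cdot)-y)$ on $D_n$, and put $y_n=f_n(z_n)$.

Since $\varphi\le\|\varphi\|p$, Lemma 3.2(a) shows that no subsequence of $\varphi(y_n)$ tends to $-\infty$. Hence $\varphi(y-y_n)\le b$ for some constant $b$, and
$$p(y_n-y)\le q_{\delta_n}(f_n(x_n)-y)+\delta_nb\to0.$$
By Lemma 3.4, $\|y_n-y\|_C\to0$.

Let $n$ be so large that $p(y_n-y)\le1$. If $y'=f_n(x')$ and $p(y'-y_n)\le1$, then $x'\in D_n$. Subadditivity gives
$$q_{\delta_n}(y'-y_n)\ge q_{\delta_n}(y'-y)-q_{\delta_n}(y_n-y)\ge0 .$$
Thus $y_n\in\min_{\delta_n}f_n(E_n)$. □

The next lemma uses no compactness in $Y$. The point is that estimate (2) contains no constant depending on $\delta$.

**Lemma 3.6** *Assume (A), let $\varphi$ be norming and fix $\delta>0$. Let $y_k\in\min_\delta f_{n_k}(E_{n_k})$ with $\sup_k\|y_k\|_C<\infty$. Then there are $m\in\min f(E)$ and a subsequence along which*
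$$\|w-m\|_C\le\liminf_k\|w-y_k\|_C\qquad\forall w\in Y. \tag{2}$$
*If $\varphi$ is uniformly positive, this subsequence converges strongly to $m$.*

*Proof* By Lemma 3.2(a) we may assume that $p(m-y_k)\to0$ for some $m\in f(E)$. Hence
$$\liminf_k\xi(y_k)\ge\xi(m)\qquad\forall\xi\in C^+. \tag{3}$$
Let $x\in E$ be any point with $f(x)\le m$; there is at least one. Take a recovery sequence $(x_n)$ of $x$ and put $y_k'=f_{n_k}(x_{n_k})$. Then
$$p(y_k'-y_k)\le\|y_k'-f(x)\|+p(m-y_k)\to0.$$
By Definition 2.7, $\delta\varphi(y_k-y_k')\le p(y_k'-y_k)$ for large $k$. Together with (3) this gives
$$\varphi(m)\le\liminf_k\varphi(y_k)\le\limsup_k\varphi(y_k)\le\varphi(f(x))\le\varphi(m).$$
Thus $\varphi(y_k)\to\varphi(m)$. Also $f(x)=m$ by Proposition 2.8(b), so $m$ is minimal.

Let $\xi\in K_\varphi$ and $M\varphi-\xi\in C^+$. Applying (3) both to $\xi$ and to $M\varphi-\xi$, we obtain $\xi(y_k)\to\xi(m)$. Therefore $|\xi(w-m)|\le\liminf_k\|w-y_k\|_C$. Since $\varphi$ is norming, the supremum over $\xi\in K_\varphi$ gives (2).

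Finally, $y_k-m=c_k+o(1)$ with $c_k\in C$, and $\varphi(c_k)\to0$. If $\varphi$ is uniformly positive, then $c_k\to0$. □

We can now prove the two main results.

**Theorem 3.7** *The following assertions are equivalent:*

(i) *$X$ is reflexive and $C$ is normal;*

(ii) *inclusion (1) holds for every equi-coercive sequence of closed problems $(E_n,f_n)$ which $M_C$-converges to a problem $(E,f)$;*

(iii) *inclusion (1) holds for every such sequence of convex problems whose domains are segments in the unit ball of $X$.*

*Proof* (i)⇒(ii). Let $y=f(x)\in\min f(E)$ and let $(x_n)$ be a recovery sequence of $x$. By Lemma 3.2(c), for large $n$ there is
$$z_n\in\mathrm{Eff}(E_n,f_n)\quad\text{with}\quad f_n(z_n)\le f_n(x_n). \tag{4}$$
Then $p(f_n(z_n)-y)\le\|f_n(x_n)-y\|\to0$. Lemmas 3.4 and 2.2(b) give $f_n(z_n)\to y$.

(ii)⇒(iii) is obvious.

(iii)⇒(i). Suppose that $X$ is not reflexive. Its unit ball contains a sequence of nonzero vectors $a_n$ with no weakly convergent subsequence. This follows from the Eberlein–Šmulian theorem if $X$ is complete; otherwise take a nonconvergent Cauchy sequence. Fix $c\in C\setminus\{0\}$ and put
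$$E_n=[0,a_n],\quad f_n(ta_n)=-tc,\qquad E=\{0\},\quad f(0)=0.$$
If $t_ka_{n_k}$ converges weakly, with $t_k\in[0,1]$, then $t_k\to0$. So (M2) holds, and (M1) holds with $x_n=0$. But $\min f_n(E_n)=\{-c\}$, and (1) fails.

Suppose that $C$ is not normal. There are $0\le u_n\le v_n$ with $\|u_n\|=1$ and $\|v_n\|\le n^{-2}$. For a unit vector $a\in X$ put
$$E_n=E=[0,a],\qquad f=0,\qquad f_n(ta)=nt\,v_n+(1-nt)^+u_n .$$
These problems are closed and convex, and
$$f_n(ta)\ge\big(nt+(1-nt)^+\big)u_n\ge u_n=f_n(0)\ge0 .$$
Hence (M2) holds and $\min f_n(E_n)=\{u_n\}$. With $t_n=\max\{t,1/n\}$ we have $\|f_n(t_na)\|\le1/n$, which gives (M1). Since $\min f(E)=\{0\}$, inclusion (1) fails again. □

We denote by $d_C(w,A)$ the distance in the norm $\|\cdot\|_C$, with $d_C(w,\emptyset)=+\infty$.

**Theorem 3.8** *Assume (A). Suppose that $Y$ is separable and $\varphi$ is norming, or that $\varphi$ is uniformly positive. Then there are positive numbers $\bar\delta_n\to0$ such that, whenever $\bar\delta_n\le\delta_n\to0$,*
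$$d_C\big(w,\min\nolimits_{\delta_n}f_n(E_n)\big)\to d_C\big(w,\min f(E)\big)\qquad\forall w\in Y. \tag{5}$$
*If $C$ is normal, then for the same sequences $(\delta_n)$*
$$K\text{-}\lim\ \min\nolimits_{\delta_n}f_n(E_n)=cl\,\min f(E). \tag{6}$$

*Proof* Put $P_n(\delta)=\min_\delta f_n(E_n)$ and $F=\min f(E)$. By Lemma 3.2(c), $F\ne\emptyset$. For every positive sequence $\delta_n\to0$, Lemma 3.5 gives $\limsup_nd_C(w,P_n(\delta_n))\le d_C(w,F)$. Since $P_n(\delta_n)\subset P_n(\bar\delta_n)$ when $\delta_n\ge\bar\delta_n$, it remains to find $\bar\delta_n\to0$ with
$$\liminf_nd_C(w,P_n(\bar\delta_n))\ge d_C(w,F)\qquad\forall w\in Y. \tag{7}$$
We shall choose integers $N_1<N_2<\cdots$ and put $\bar\delta_n=1/k$ for $N_k\le n<N_{k+1}$, and $\bar\delta_n=1$ for $n<N_1$.

Let $Y$ be separable, with a dense sequence $(w_j)$. For each fixed $\delta$ and $w$, Lemma 3.6 gives $\liminf_nd_C(w,P_n(\delta))\ge d_C(w,F)$. So we can choose $N_k$ such that
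$$d_C(w_j,P_n(1/k))\ge d_C(w_j,F)-1/k\qquad\text{for }j\le k,\ n\ge N_k.$$
Then (7) holds at each $w_j$, and by the triangle inequality at every $w$.

Let $\varphi$ be uniformly positive. By the last assertion of Lemma 3.6 we can choose $N_k$ such that $d_C(y,F)\le1/k$ whenever $n\ge N_k$, $y\in P_n(1/k)$ and $\|y\|_C\le k$. For $N_k\le n<N_{k+1}$ we get
$$d_C(w,P_n(\bar\delta_n))\ge\min\{d_C(w,F)-1/k,\ k-\|w\|_C\},$$
and (7) follows.

This proves (5). If $C$ is normal, the two norms are equivalent. Then (5) shows that each point of $cl\,F$ belongs to the lower limit and that no other point belongs to the upper limit. □

For convex problems $f_n(E_n)+C$ is convex. By Proposition 2.8(c), the sets in (6) then consist of the values of $f_n$ at the minimizers of the weighted sums $(\xi+\delta_n\varphi)\circ f_n$, $\xi\in K$.

**Remark 3.9** The last example in the proof of Theorem 3.7 shows that (6) can fail for every cone which is not normal. In the following examples $E_n=E=[0,1]$, $Y$ is the Euclidean plane, $C=\mathbb R^2_+$ and $\varphi=(1,1)$.

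(a) The whole minimal sets cannot be used in (6), even for strictly convex problems. Let
$$f(t)=(t^2,t^2),\qquad f_n(t)=\big(t^2,\ t^2+(1-nt)^+\big).$$
Here $f_n\ge f$ and $\max\{t,1/n\}$ is a recovery sequence of $t$, so the problems $M_C$-converge. The value $f_n(0)=(0,1)$ is minimal for every $n$, but it does not belong to $f(E)$. All hypotheses of Theorems 3.21 and 3.22 of [14] are satisfied, so those statements need an additional assumption.

(b) No sequence $\delta_n\to0$ works for all problems. Given $(\delta_n)$, let $f(t)=(0,t)$ and $f_n(t)=(-\delta_nt,t)$. For $\xi=(1,0)$ we have $(\xi+\delta_n\varphi)(f_n(t))=-\delta_n^2t$. Hence $(-\delta_n,1)\in\min_{\delta_n}f_n(E_n)$, while $\min f(E)=\{(0,0)\}$.

**Proposition 3.10** *Let $X$ be reflexive, and weaken the conclusion of (M2) to*
$$x\in E\quad\text{and}\quad\liminf_k\xi(f_{n_k}(x_k))\ge\xi(f(x))\quad\forall\xi\in C^+.$$
*For this convergence, assertion (ii) of Theorem 3.7 holds iff every sequence $(c_n)$ in $C$ with $\xi(c_n)\to0$ for all $\xi\in C^+$ converges strongly to $0$.*

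*Proof* Assume the condition on $C$, and let $y=f(x)\in\min f(E)$. The construction (4) does not use (M2), and $(z_n)$ is bounded. If $z_n\rightharpoonup z$ along a subsequence, then $z\in E$ and, along it,
$$\xi(f(z))\le\liminf\xi(f_n(z_n))\le\limsup\xi(f_n(z_n))\le\xi(y)\qquad\forall\xi\in C^+ .$$
So $f(z)=y$ and these are equalities. It follows that $c_n=f_n(x_n)-f_n(z_n)\in C$ satisfies $\xi(c_n)\to0$ for all $\xi\in C^+$. Hence $f_n(z_n)\to y$.

Conversely, given a sequence $(c_n)$ as in the statement and $a\in X\setminus\{0\}$, take $E_n=[0,a/n]$, $f_n(ta/n)=-tc_n$, $E=\{0\}$ and $f(0)=0$. These problems converge in the weakened sense, and (1) says that $c_n\to0$. □

The condition of Proposition 3.10 holds for every cone with a bounded base, and fails for $\ell^2_+$.

We turn to the convex case.

**Definition 3.11** (*see [14], Definition 3.12*) The sequence $(E_n)$ is *recessively compact* if every unbounded sequence $x_k\in E_{n_k}$ has a subsequence along which $t_kx_k\rightharpoonup d\ne0$ for suitable positive numbers $t_k\to0$.

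We say that $(E,f)$ satisfies **(R)** if, for some $x_0\in E$, the set $\{x\in E:f(x)\le f(x_0)\}$ contains no half-line issuing from $x_0$. In [14] it is assumed that $E$ and the nonempty sublevel sets of $f$ have no common nonzero recession direction. This implies (R), since those sets are closed and convex.

**Lemma 3.12** *Let the convex problems $(E_n,f_n)$ $M_C$-converge to a problem $(E,f)$ satisfying (R). If $(E_n)$ is recessively compact, the sequence is equi-coercive.*

*Proof* We adapt the argument of [14], Lemma 3.15. If the assertion fails, there are $r$ and $x_k\in E_{n_k}$ with $\|x_k\|\to\infty$ and $p(f_{n_k}(x_k))\le r$. We may assume $t_kx_k\rightharpoonup d\ne0$ with $0<t_k\to0$. Let $(a_n)$ be a recovery sequence of $x_0$ and let $s>0$. For large $k$ the points $z_k=(1-st_k)a_{n_k}+st_kx_k$ belong to $E_{n_k}$, and $z_k\rightharpoonup x_0+sd$. By convexity,
$$p(f_{n_k}(z_k)-f(x_0))\le\|f_{n_k}(a_{n_k})-f(x_0)\|+st_k(r+\|f(x_0)\|)\to0.$$
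Now (M2) gives $x_0+sd\in E$ and $f(x_0+sd)\le f(x_0)$, contrary to (R). □

**Theorem 3.13** *Let $X$ be reflexive and $C$ normal. Let $E_n,E$ be nonempty closed convex sets with $E=M\text{-}\lim E_n$. The following assertions are equivalent:*

(i) *$(E_n)$ is recessively compact;*

(ii) *inclusion (1) holds for all $f_n,f$ such that the problems $(E_n,f_n)$ are closed, convex and $M_C$-convergent to $(E,f)$, and $(E,f)$ satisfies (R).*

*Proof* Lemma 3.12 and Theorem 3.7 give (i)⇒(ii).

If (i) fails, by reflexivity there are $x_k\in E_{n_k}$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\rightharpoonup0$. Fix $x_0\in E$ and put $b_k=x_k-x_0$, so that also $b_k/\|b_k\|\rightharpoonup0$. Define
$$g(x)=\|x-x_0\|,\qquad g_{n_k}(x)=\min_{0\le t\le1}\big(\|x-x_0-tb_k\|-t\big),$$
and $g_n=g$ for the other indices. These functions are convex and Lipschitz, $-1\le g_n\le g$, and $g_{n_k}(x_k)=-1$.

Let $z_k\rightharpoonup z$, with $k$ running through any infinite set, and let $t_k$ attain the minimum defining $g_{n_k}(z_k)$. Since $\|z_k-x_0-t_kb_k\|\le g(z_k)+1$, the numbers $t_k\|b_k\|$ are bounded. Hence $t_k\to0$ and $t_kb_k\rightharpoonup0$, and so $\liminf g_{n_k}(z_k)\ge g(z)$.

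Fix $c\in C\setminus\{0\}$ and put $f_n=g_nc$, $f=gc$. The last inequality, the weak lower semicontinuity of $g$, the bound $g_n\le g$ and $E=M\text{-}\lim E_n$ give (M1) and (M2). Condition (R) holds at $x_0$. However $\min f(E)=\{0\}$ and $\min f_{n_k}(E_{n_k})=\{-c\}$, so (ii) fails. □

**Remark 3.14** Reflexivity of $X$ is used tacitly in the proof of [14], Theorem 3.17, and the first example in the proof of Theorem 3.7 shows that it is needed. With it, the hypotheses of [14], Theorem 3.19 imply (A) by Lemma 3.12, and $C$ has a bounded base. Thus Theorems 3.3, 3.7 and 3.8 all apply in that setting.

For an example outside that setting, let $E=X=\ell^2$ and let $E_n$ be spanned by the first $n$ unit vectors. Let $Y$ be $L^2[0,1]$ or $C[0,1]$ with the usual order. Take bounded linear operators $T_n:X\to Y$ converging in norm to a compact operator $T$, and put
$$f_n(x)=T_nx+\|x\|^2\mathbf 1,\qquad f(x)=Tx+\|x\|^2\mathbf 1 .$$
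We have $p(f_n(x))\ge\|x\|^2-\|T_n\|\|x\|$, and $x_k\rightharpoonup x$ implies $T_{n_k}x_k\to Tx$. So (A) holds, and (1) and (6) follow with $\varphi$ the integral. Here $(E_n)$ is not recessively compact, neither cone has a bounded base, and the first has empty interior.

We conclude with the efficient sets, for which normality is not needed.

**Theorem 3.15** *Assume (A) and $int\,C\ne\emptyset$, and let $(E,f)$ be strictly convex. Then $w\text{-}\limsup\mathrm{Eff}(E_n,f_n)\subset\mathrm{Eff}(E,f)$, and every $x\in\mathrm{Eff}(E,f)$ is the weak limit of points $z_n\in\mathrm{Eff}(E_n,f_n)$, $n$ large.*

*Suppose moreover that the sets $E_n$ are convex, and that there are $\xi\in C^+$ and a nondecreasing $\omega:[0,\infty[\,\to[0,\infty[$, positive on $]0,\infty[$, such that*
$$\xi\Big(f_n\Big(\frac{u+v}2\Big)\Big)\le\frac{\xi(f_n(u))+\xi(f_n(v))}2-\omega(\|u-v\|)\qquad\forall n,\ \forall u,v\in E_n. \tag{8}$$
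*Then $\mathrm{Eff}(E,f)=M\text{-}\lim\mathrm{Eff}(E_n,f_n)$.*

*Proof* If $x\ne z$ are points of $E$ with $f(x)\le f(z)$, their midpoint $x'$ satisfies $f(z)-f(x')\in int\,C$. In particular each minimal value of $f$ is attained only once.

Let $z_k\in\mathrm{Eff}(E_{n_k},f_{n_k})$ and $z_k\rightharpoonup z$, so that $z\in E$. If $z$ were not efficient, there would be $x'\in E$ with $\varepsilon=f(z)-f(x')\in int\,C$. For a recovery sequence $(x_n')$ of $x'$, (M2) gives
$$f_{n_k}(z_k)-f_{n_k}(x'_{n_k})=\varepsilon+c_k+o(1),\qquad c_k\in C.$$
For large $k$ this vector lies in $int\,C\subset C\setminus\{0\}$, contradicting the efficiency of $z_k$.

Now let $x\in\mathrm{Eff}(E,f)$ and take $x_n,z_n$ as in (4). By Lemma 3.4 and the uniqueness just observed, $z_n\rightharpoonup x$. Under (8), applying (M2) to the points $(x_n+z_n)/2$ and using (4), we obtain
$$\xi(f(x))\le\xi(f(x))-\limsup_n\omega(\|z_n-x_n\|).$$
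Hence $z_n\to x$. □

**Remark 3.16** Theorem 3.23 of [14] asserts Mosco convergence of the efficient sets without a condition such as (8). This fails already for $Y=\mathbb R$. Let $E_n=E$ be the closed unit ball of $\ell^2$, with unit vectors $e_n$, and put
$$f(x)=\sum_jj^{-2}\langle x,e_j\rangle^2,\qquad f_n(x)=f(x-e_n).$$
These functions are continuous and strictly convex, and $|f_n-f|\le3/n^2$ on $E$. Yet $\mathrm{Eff}(E_n,f_n)=\{e_n\}$ and $\mathrm{Eff}(E,f)=\{0\}$.
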